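# Is There a Formula for the Number of Predictable Strings?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kalnishkan, Vovk and Vyugin showed, under smoothness and computability assumptions, that a fraction $\Theta(\beta_0^m)$ of long binary strings have predictive complexity at least $m$ below the loss of the minimax constant strategy. We study how far such an estimate can be extended. As in their work, games are computable, symmetric and mixable, and complexity is conditional on $m$ but not on the length $n$.

For games that are $C^4$ near the minimax point, large $m$ and $n\ge m\ln m$, the fraction has exact order $e^{-k}2^{-\mathrm{KP}(k\mid m)}$. Here $k$ is the rounded Chernoff exponent and KP is prefix complexity. For the square loss it follows that no computable function gives the fraction up to a constant factor. On lengths from $N$ to $2N$, where $m\ln m\le N\le m^2$, the best computable estimate leaves a gap of order $m^2/N$.

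As $n\to\infty$, the same formula holds for every non-trivial game, smooth or not. Hence the $\Theta(\beta_0^m)$ law holds if and only if $\beta_0$ is computable. The limiting fraction is always at least a constant times $\beta_0^m/m$, and a $C^2$ game shows that this cannot be improved by any unbounded computable factor.

## 1 Introduction

A predictor reads a binary string from left to right and pays a loss for its forecast of each bit. By always issuing the minimax forecast it pays at most a constant $B$ per bit. Predictive complexity [VW98] is the loss of an ideal predictor with unlimited computing time. Let $p(n,m)$ be the fraction of strings of length $n$ on which this predictor, told $m$ in advance, pays at most $Bn-m$.

Kalnishkan, Vovk and Vyugin [KVV05] proved that $p(n,m)\le\beta_0^m$, where $\beta_0$ depends on the loss function. They also showed that this is tight up to a constant factor when $n$ is large compared with $m$; for the square loss, $n$ of order $m^2$ is enough. We know of no sharper estimates. Their theorem assumes, among other things, that $\beta_0$ is computable. One may hope that this assumption is technical, and that a more elaborate formula would serve for shorter strings.

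Both hopes turn out to be false, for one reason. Different lengths may call for different ways of betting, and a predictor that does not know the length has to divide its resources among them. The possible divisions obey a Kraft inequality, so the ideal predictor divides its resources according to a priori probability. Kolmogorov complexity therefore enters the *number* of predictable strings. The effect is absent for the logarithmic loss and present for the square loss.

The closest result in form is the sharpening of Chaitin's counting theorem by Miller and Yu [MY11], where a complexity term corrects the number of strings of low prefix complexity. Our exponent comes from the convex hull of a curve formed by two entropies. Such hulls describe per-symbol complexities in [KVV14], at a scale where the factors studied here are invisible. Betting against a known deadline is studied in [VO25,TOS26]. Our strategy for a known length combines classical exponential tilting with recomputing the bet from the remaining target and time, an idea used in [VO25].

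Sect. 2 gives the definitions and Sect. 3 states and discusses the results. The two counting theorems are proved in Sect. 4, and their consequences in Sect. 5.

## 2 Preliminaries

Let $\mathbb B=\{0,1\}$ and $\mathbb N=\{0,1,\dots\}$. Unless another measure is named, $\Pr$ and $\mathbf E$ refer to independent fair bits. We put $\mu(k\mid m)=2^{-\mathrm{KP}(k\mid m)}$; the facts we need about KP are listed in Appendix A. The sign $\asymp$ denotes equality up to positive constant factors. Constants may depend on the game and on the chosen versions of the complexities.

### 2.1 Games and Predictive Complexity

A game is given by a continuous loss function $\lambda:\mathbb B\times[0,1]\to[0,+\infty]$. It is *computable* if $e^{-\lambda}$ is a computable real function. Its set of *superpredictions* is
$$S=\{(s_0,s_1)\in[0,+\infty]^2 : s_0\ge\lambda(0,\gamma)\text{ and } s_1\ge\lambda(1,\gamma)\text{ for some }\gamma\}.$$
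Put $B=\min\{s:(s,s)\in S\}$ and $\mathfrak B_\beta(S)=\{(\beta^{s_0},\beta^{s_1}):(s_0,s_1)\in S\}$.

The game is *symmetric* if $S$ is invariant under exchanging the coordinates. It is *mixable* if it is $\beta$-mixable, meaning that $\mathfrak B_\beta(S)$ is convex, for some $\beta\in(0,1)$. It is *non-trivial* if $\lambda$ takes a value below $B$. **All games in this paper are computable, symmetric, mixable and non-trivial.** We say that a game is $C^r$ if $\partial S$ is a regular $C^r$ curve near $(B,B)$.

A *conditional superloss process* is an upper semicomputable function $L(\boldsymbol x\mid m)\in[0,+\infty]$ that vanishes on the empty string and has the following property. For all $\boldsymbol x$ and $m$ there is $\gamma$ such that
$$L(\boldsymbol x\omega\mid m)\ge L(\boldsymbol x\mid m)+\lambda(\omega,\gamma),\qquad\omega=0,1.$$
A mixable game has such a process $\mathcal K$ that is least up to an additive constant [VW98,KVV05]. This is *conditional predictive complexity*. For $m\ge1$ we study
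$$p(n,m)=2^{-n}\,|\{\boldsymbol x\in\mathbb B^n:\mathcal K(\boldsymbol x\mid m)\le Bn-m\}|,\qquad p(m)=\liminf_{n\to\infty}p(n,m).$$

### 2.2 Bets and the Chernoff Exponent

A *bet* is a pair $a=(B-s_0,B-s_1)$ with $(s_0,s_1)\in S$. It yields the *gain* $a_\omega\le B$ on outcome $\omega$. Bets form a compact subset of $[-\infty,B]^2$ containing $(0,0)$. For $\eta>0$ put
$$\psi(\eta)=\max_a\,\ln\frac{e^{\eta a_0}+e^{\eta a_1}}2 .$$
This function is computable and convex, and $0\le\psi(\eta)\le B\eta$.

For $\beta=e^{-\eta}$, the equality $\psi(\eta)=0$ says that $\mathfrak B_\beta(S)$ lies below the line $x+y=2\beta^B$. This holds for some $\eta$ by symmetry and mixability, and fails for large $\eta$ by non-triviality. So there is $\eta_0\in(0,\infty)$ such that $\psi$ vanishes on $(0,\eta_0]$ and then increases strictly to infinity. The base in [KVV05] is $\beta_0=e^{-\eta_0}$.

Define
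$$J(z)=\sup_{\eta\ge\eta_0}\bigl(\eta z-\psi(\eta)\bigr),\qquad \Gamma(n,y)=nJ(y/n)=\sup_{\eta\ge\eta_0}\bigl(\eta y-n\psi(\eta)\bigr).$$
Note that $\Gamma$ is non-increasing in $n$.

The total gain after $t$ steps, that is, $Bt$ minus the loss, is denoted by $A_t$. Let $V(n,y)$ be the maximum of $\Pr\{A_n\ge y\}$ over all strategies, computable or not. Since $e^{\eta A_t-t\psi(\eta)}$ is a supermartingale, we have the Chernoff bound
$$p(n,m)\le V(n,m)\le e^{-\Gamma(n,m)}\le\beta_0^m. \tag{1}$$

We will repeatedly use the function $f_\eta(g)=(e^{\eta g}-1)/\eta$. For $\eta>0$ and $g\in[-\infty,\infty)$ it satisfies
$$\frac{\partial f_\eta(g)}{\partial\eta}=\int_0^g ve^{\eta v}\,dv\ \ge\ \tfrac12e^{-\eta}\min(g^2,1). \tag{2}$$

## 3 Main Results and Discussion

**Theorem 1 (Counting at Finite Lengths)** *For every $C^4$ game there is $m_0$ such that, for all $m\ge m_0$ and $n\ge m\ln m$,*
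$$p(n,m)\asymp e^{-\Gamma(n,m)}\,2^{-\mathrm{KP}(\lceil\Gamma(n,m)\rceil\,\mid\, m)}. \tag{3}$$

For the logarithmic game, $\Gamma(n,m)=m\ln2$ in this range, so the last factor is of constant order. For the square loss $(\omega-\gamma)^2$ we have $\eta_0=2$ and, by Appendix B,
$$J(z)=\sum_{i\ge1}\frac{(4z)^i}{2i(2i-1)}\quad(0\le z\le\tfrac14),\qquad \Gamma(n,m)=2m+\frac{4m^2}{3n}+\cdots. \tag{4}$$
Thus (1) already rules out the formula $\beta_0^m$ when $n=o(m^2)$. Theorem 1 rules out every other computable formula as well, and measures the unavoidable error.

**Corollary 2** *Consider the square-loss game. For a positive computable function $F(n,m)$ put*
$$\operatorname{gap}_F(N,m)=\max_{N\le n\le2N}\frac{p(n,m)}{F(n,m)}\Big/\min_{N\le n\le2N}\frac{p(n,m)}{F(n,m)}.$$
*There is $c_F>0$ such that $\operatorname{gap}_F(N,m)\ge c_F\,m^2/N$ whenever $m$ is large and $m\ln m\le N\le m^2$. For $F=e^{-\Gamma}$ we have $\operatorname{gap}_F(N,m)\asymp m^2/N$ in this range.*

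The range of lengths in Theorem 1 cannot be widened by an unbounded factor.

**Proposition 3** *For the square-loss game there are $c,C>0$ such that*
$$p(n,m)\le e^{1-\Gamma(n,m)}\,m^{-cm/n}\qquad\text{for } n\ge Cm.$$
*If $\varepsilon(m)\to0$, then (3) does not hold uniformly over large $m$ and $n\ge\varepsilon(m)\,m\ln m$.*

We do not determine the exact order of $p(n,m)$ for these shorter lengths. In the other direction, as $n\to\infty$, smoothness can be dropped.

**Theorem 4 (Counting in the Limit)** *For every game and all $m\ge1$,*
$$p(m)\asymp\sup_np(n,m)\asymp\beta_0^m\,2^{-\mathrm{KP}(\lceil\eta_0m\rceil\,\mid\, m)}.$$

**Corollary 5** *For every game:*

*(i) $p(m)\asymp\beta_0^m$ if and only if $\beta_0$ is computable;*

*(ii) there is $c>0$ such that $p(m)\ge c\beta_0^m/m$ for all $m$, and $p(m)\ge c\beta_0^m$ for infinitely many $m$.*

The theorem of [KVV05] assumes that the boundary is twice differentiable near $(B,B)$, that a certain contact set contains a computable point if it is non-empty, and that $\beta_0$ is computable. By (i), the first two assumptions can be removed and the third cannot. The third does not follow from the others, and without it the worst case allowed by (ii) is essentially attained.

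**Theorem 6** *Every lower semicomputable number in $(0,1)$ is the base $\beta_0$ of a $\beta_0$-mixable $C^2$ game with bounded loss in which $\mathfrak B_{\beta_0}(S)$ meets the line $x+y=2\beta_0^B$ only on the diagonal. For one of these games:*

*(i) $p(m)\le\beta_0^m(\ln m)^3/m$ on a set of integers $m$ of density one;*

*(ii) for every unbounded computable $\rho:\mathbb N\to\mathbb N$, there are infinitely many $m$ with $p(m)<\rho(m)\beta_0^m/m$.*

One cannot replace $C^2$ by $C^4$ here. We will see that $\beta_0$ is computable for every $C^4$ game.

## 4 Proof of the Main Theorems

Smoothness is used only through Lemma 13 in Appendix B. For a $C^4$ game it provides $K,z^*>0$ such that $J'$ exists and is $K$-Lipschitz on $(-\infty,2z^*)$, with $J'(0)=\eta_0$. We decrease $z^*$ so that $Kz^*\le\eta_0/2$. For $0\le z\le z^*$ the supremum defining $J(z)$ is attained at $\eta=J'(z)$. Since $J(z)\ge\eta_0z$,
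$$\eta_0\le\eta\le\eta_0+Kz,\qquad\psi(\eta)=\eta z-J(z)\le Kz^2. \tag{5}$$

On $[0,z^*]$ the supremum may therefore be taken over a fixed interval with rational ends, so $J$ is computable there. As $0\le J(z)/z-\eta_0\le Kz$, the number $\eta_0$ is computable too.

For $0<\zeta\le z^*$, let $J_\zeta$ equal $J$ up to $\zeta$ and follow the tangent at $\zeta$ afterwards. Equivalently,
$$J_\zeta(z)=\max_{\eta_0\le\eta\le J'(\zeta)}\bigl(\eta z-\psi(\eta)\bigr).$$

Let $\sigma$ be the first $t$ at which the gain $A_t=Bt-\mathcal K(x_1\dots x_t\mid m)$ exceeds $m-1$. Then $p(n,m)\le\Pr\{\sigma\le n\}$. We first deduce the theorems from the lemmas of Sects. 4.1 and 4.2.

**PROOF of Theorem 1** By Lemma 9, we can apply Lemma 7 to $H(t,m)=\Gamma(\max(t,m\ln m),m)$. If $\sigma\le n$, then $H(\sigma,m)\ge\Gamma(n,m)$. Taking $k=\lceil\Gamma(n,m)\rceil-1$ gives the upper bound.

For the lower bound, take $c$ from Lemma 10 and $C$ from Lemma 12. Put
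$$y=m+c+C,\qquad n_1=n-\lceil4\ln m\rceil,\qquad k=\lceil\Gamma(n_1,y)+C\rceil.$$
For large $m$ we have $n_1\ge\frac12y\ln y$, so Lemma 12 gives $V(n_1,m+c)\ge e^{-k}$. With $\eta=J'(y/n_1)$, (5) gives
$$0\le\Gamma(n_1,y)-\Gamma(n,m)\le\eta(y-m)+(n-n_1)\psi(\eta)=O(1).$$
Thus $k=\Gamma(n,m)+O(1)=O(m)$. In particular $\mathrm{KP}(k\mid m)+c+1\le4\ln m$ for large $m$, and Lemma 10 finishes the proof. □

**PROOF of Theorem 4** By Lemma 8, we can apply Lemma 7 to $H(t,m)=\theta_tm$. This always exceeds $k=\lceil\eta_0m\rceil-1$, so we obtain the required upper bound on $\Pr\{\sigma<\infty\}$.

Conversely, take $c$ from Lemma 10. By Lemma 11 there is $n$ with $V(n,m+c)\ge e^{-k}$, where $k=\lceil\eta_0m\rceil+O(1)$. Lemma 10 gives the lower bound at all sufficiently large lengths. □

### 4.1 The Upper Bounds

The first lemma turns a Kraft inequality for $\sigma$ into a bound involving complexity.

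**Lemma 7** *Let $H(t,m)$, defined for $t\in\mathbb N$ and $m\ge m_0$, be computable and non-increasing in $t$. Suppose that $\mathbf E[e^{H(\sigma,m)};\sigma<\infty]$ is bounded in $m$. Then, uniformly in $k\in\mathbb N$ and $m\ge m_0$,*
$$\Pr\{\sigma<\infty,\ H(\sigma,m)>k\}=O\bigl(e^{-k}\mu(k\mid m)\bigr).$$

**PROOF.** The event occurs exactly when some $t$ satisfies both $A_t>m-1$ and $H(t,m)>k$. It is therefore an enumerable union of cylinders, uniformly in $k$ and $m$. Let $w(k\mid m)$ be $e^k$ times its probability. Then $w$ is lower semicomputable, and
$$\sum_kw(k\mid m)\le\frac e{e-1}\,\mathbf E[e^{H(\sigma,m)};\sigma<\infty]=O(1).$$
The coding theorem gives $w=O(\mu)$. □

**Lemma 8** *In any game, define $\theta_t>\eta_0$ by $\psi(\theta_t)=2^{-t}$. This sequence is computable and decreasing, and $\mathbf E[e^{\theta_\sigma m};\sigma<\infty]$ is bounded in $m$.*

**PROOF.** The first claim holds because $\psi$ is computable and increases strictly where it is positive.

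Put $Z_t=f_{\theta_t}(A_t)+1/\eta_0$, so that $Z_t\ge e^{\theta_tA_t}/\theta_t\ge0$. By (2) we have $f_{\theta_{t+1}}\le f_{\theta_t}$. Writing $\mathbf E_t$ for expectation given the first $t$ bits, we get
$$\mathbf E_tZ_{t+1}\le Z_t+\bigl(e^{\psi(\theta_t)}-1\bigr)\frac{e^{\theta_tA_t}}{\theta_t}\le e^{2^{-t}}Z_t.$$
Optional stopping for non-negative supermartingales gives $\mathbf E[Z_\sigma;\sigma<\infty]\le e^2/\eta_0$. Finally, $Z_\sigma\ge e^{\theta_\sigma m-\theta_0}/\theta_0$. □

For finite lengths we would like $e^{\Gamma(t,A_t)}$ to be a supermartingale. The convexity of $\Gamma$ in its second argument is the obstacle. We compensate for it by slightly lowering the slope, at a total cost that stays bounded when $n\ge m\ln m$.

**Lemma 9** *In a $C^4$ game, $\mathbf E[e^{\Gamma(\max(\sigma,m\ln m),m)};\sigma<\infty]$ is bounded for large $m$.*

**PROOF.** Let $R\ge1$ be a constant to be chosen. Put $\zeta=1/\ln m$ and $T=R/\zeta$, with $m$ so large that $\zeta\le z^*$. Writing $y^+=\max(y,0)$, define
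$$\Phi_t(y)=(t+T)\,J_\zeta\Bigl(\frac y{t+T}\Bigr),\qquad s(y)=\frac{KR\zeta}{R+y^+},\qquad\phi_t(y)=\Phi_t(y)-\int_0^ys(v)\,dv.$$
We will show that $e^{\phi_t(A_t)}$ is a supermartingale, its value being $0$ when $A_t=-\infty$.

Almost everywhere, $\Phi_t''\le K/(t+T)$ on $[0,\zeta(t+T)]$ and $\Phi_t''=0$ elsewhere. On that interval $R+y\le2\zeta(t+T)$, so $\Phi_t''\le2s/R$. Also $0\le-s'\le s/R$ and $s\le K\zeta$. Hence $\phi_t'$ is Lipschitz and
$$\eta_0/2\le\phi_t'\le3\eta_0/2,\qquad0\le\phi_t''\le3s/R. \tag{6}$$

Fix $t$ and a finite value $y$ of $A_t$. Put $\eta=\Phi_{t+1}'(y)$ and $\theta=\eta-s(y)=\phi_{t+1}'(y)$. For a finite gain $g\le B$, let $d=\phi_{t+1}(y+g)-\phi_{t+1}(y)$. Since $s(v)\le(1+|v-y|)s(y)$ for all $v$, Taylor's formula gives
$$0\le d-\theta g\le\frac{3s(y)}{2R}\,g^2(1+|g|).$$
By (6), $d\le\eta_0g/2$ for $g\le0$, and $d\le3\eta_0B/2$ otherwise. Using $e^d-e^{\theta g}\le(d-\theta g)e^d$, we obtain
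$$e^d\le e^{\theta g}+\frac{C_1}R\,s(y)\min(g^2,1),$$
where $C_1$ depends only on $\eta_0$ and $B$. On the other hand, integrating (2) from $\theta$ to $\eta$ gives
$$e^{\theta g}=1+\theta f_\theta(g)\le1+\theta f_\eta(g)-\tfrac14\eta_0e^{-3\eta_0/2}\,s(y)\min(g^2,1).$$

Choose $R$ so that $C_1/R\le\frac14\eta_0e^{-3\eta_0/2}$. Then $e^d\le1+\theta f_\eta(g)$. This also holds for $g=-\infty$, where it reads $0\le1-\theta/\eta$. Consequently
$$\mathbf E_te^d\le1+\frac\theta\eta\bigl(e^{\psi(\eta)}-1\bigr)\le e^{\psi(\eta)}.$$
Moreover, $\Phi_{t+1}(y)+\psi(\eta)=\eta y-(t+T)\psi(\eta)\le\Phi_t(y)$. Together these prove the supermartingale property. The initial value is $1$, so $\mathbf E[e^{\phi_\sigma(A_\sigma)};\sigma<\infty]\le1$.

It remains to estimate $\phi_\sigma(A_\sigma)$. Since $\int_0^ms=KR\zeta\ln(1+m/R)=O(1)$, (6) gives $\phi_\sigma(A_\sigma)\ge\Phi_\sigma(m)-O(1)$. Put $n=\max(\sigma,m\ln m)$ and $\eta'=J'(m/n)\le J'(\zeta)$. By (5),
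$$\Phi_\sigma(m)\ge\eta'm-(n+T)\psi(\eta')\ge\Gamma(n,m)-KR\zeta.$$
The lemma follows. □

### 4.2 Tightness of the Bounds

The next lemma lets the first bits of the string serve as a program that tells the predictor what probability of success to aim for.

**Lemma 10** *For every game there is $c\in\mathbb N$ with the following property. If $k\in\mathbb N$, $V(n_1,m+c)\ge e^{-k}$ and $n\ge n_1+\mathrm{KP}(k\mid m)+c+1$, then*
$$p(n,m)\ge2^{-c-1}e^{-k}\mu(k\mid m).$$

**PROOF.** For non-empty $W\subseteq\mathbb B^l$, let $v(W)$ be the maximum over strategies of $\min_{\boldsymbol x\in W}e^{A_l(\boldsymbol x)}$. This is the maximum of a computable function on $[0,1]^{2^l-1}$, so it is computable from $W$.

Given integers $k$ and $y$, run through $l=1,2,\dots$ and through all $W\subseteq\mathbb B^l$ with $|W|\ge e^{-k}2^l$. Apply to each $W$ a terminating test that accepts if $v(W)\ge e^y$ and rejects if $v(W)\le e^{y-1}$. For the first accepted set, find a strategy with rational predictions that gains more than $y-1$ on all of it. Continue this strategy with the bet $(0,0)$ after step $l$, and call the resulting loss $L_{k,y}$. If $V(n_1,y)\ge e^{-k}$, the search stops with $l\le n_1$.

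Call a string $\boldsymbol u=1^c0\boldsymbol\pi$, where $c\in\mathbb N$ is arbitrary, a *header* for $m$ if the universal prefix machine with condition $m$ outputs some $k$ on $\boldsymbol\pi$, and the search for $(k,m+c)$ stops. The headers form a prefix-free set, enumerable uniformly in $m$. Define
$$L(\boldsymbol x\mid m)=\begin{cases}B|\boldsymbol x|&\text{if $\boldsymbol x$ is empty or a prefix of a header},\\ B|\boldsymbol u|+L_{k,m+c}(\boldsymbol w)&\text{if $\boldsymbol x=\boldsymbol u\boldsymbol w$ with $\boldsymbol u$ a header as above},\\ +\infty&\text{otherwise}.\end{cases}$$
This is a conditional superloss process, so $\mathcal K\le L+C_L$ for some constant $C_L$.

Now fix an integer $c\ge C_L+1$, and let $\boldsymbol\pi$ be a shortest program for $k$ given $m$. Every string $\boldsymbol x$ of length $n$ that starts with $1^c0\boldsymbol\pi$ followed by an element of the accepted set satisfies
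$$\mathcal K(\boldsymbol x\mid m)\le Bn-(m+c-1)+C_L\le Bn-m.$$
These strings make up at least the stated fraction. □

It remains to bound $V$ from below, and here computability plays no part. Let $\eta\in[\eta_0,2\eta_0+1]$. Call a bet $a$ *$\eta$-optimal* if it attains $\psi(\eta)$. Its *tilted distribution* is $Q(\omega)=\frac12e^{\eta a_\omega-\psi(\eta)}$. Its gain $g$ satisfies
$$\mathbf E_Q\,g^2\le C_2\,\mathbf E_Q\,g \tag{7}$$
for a constant $C_2$.

To see this, average the identity $\eta ge^{\eta g}=e^{\eta g}-1+\eta^2\,\partial_\eta f_\eta(g)$ over a fair bit. Since $\mathbf Ee^{\eta g}\ge1$, (2) shows that $\mathbf E\,ge^{\eta g}$ is at least a constant times $\mathbf E\min(g^2,1)$. Finally, $g^2e^{\eta g}=O(\min(g^2,1))$ for $g\le B$.

**Lemma 11** *In any game, $\sup_nV(n,y)\ge e^{-(\eta_0+1/y)(y+B)}$ for $y\ge1$.*

**PROOF.** Put $\eta=\eta_0+1/y$. Repeat an $\eta$-optimal bet until the total gain reaches $y$, at time $\tau$, and then stop betting. Since $\psi(\eta)>0$, the bet has a positive coordinate, so $\mathbf E_Q\,g>0$ by (7). Thus $Q\{\tau<\infty\}=1$. The likelihood ratio of $Q$ to $\Pr$ at time $\tau$ is $e^{\eta A_\tau-\tau\psi(\eta)}\le e^{\eta(y+B)}$. Hence $\Pr\{\tau<\infty\}\ge e^{-\eta(y+B)}$. □

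**Lemma 12** *For a $C^4$ game there is $C>0$ such that $V(n,y-C)\ge e^{-\Gamma(n,y)-C}$ for all large $y$ and all $n\ge\frac12y\ln y$.*

**PROOF.** We may use randomised strategies, because some value of the auxiliary randomness does at least as well as the average.

Let $0<z\le z^*$ and $\eta=J'(z)$. Then $\eta$ maximises $\eta z-\psi(\eta)$ over all positive arguments, so $z$ lies between the one-sided derivatives of $\psi$ at $\eta$. By Danskin's rule for differentiating a maximum over a compact set, these derivatives are the least and the greatest tilted means of $\eta$-optimal bets. Hence a random choice between two $\eta$-optimal bets has tilted mean exactly $z$. Call it the *bet for pace $z$*.

Fix an integer $R\ge\max(1,8B/z^*)$, and let $z_t=(y-A_t)/(n-t)$ be the pace still required. For large $y$ we have $n>R$, $z_0\le z^*/8$ and $z_0\ln n\le4$. Let $\tau$ be the first time at which $z_t\notin(0,z^*]$ or $t=n-R$. At each time $t<\tau$ the strategy makes the bet for pace $z_t$; denote its gain by $g_t$. From time $\tau$ it bets $(0,0)$.

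Let $Q$ be the law of the play when each outcome is drawn from the tilted distribution of the chosen bet. Since
$$z_{t+1}=z_t+\frac{z_t-g_t}{n-t-1},$$
the process $z_t$ stopped at $\tau$ is a $Q$-martingale. Gains are at most $B$, so $y-A_\tau\ge-B$, that is, $z_\tau\ge-B/(n-\tau)$. It follows that
$$Q\{z_\tau>z^*\}\le\frac{z_0+B/R}{z^*}\le\frac14,\qquad\mathbf E_Q[z_t;\,t<\tau]\le z_0+\frac B{n-t}. \tag{8}$$

The logarithm of the likelihood ratio of $Q$ to $\Pr$ at time $\tau$ is $\ell=\sum_{t<\tau}\ell_t$, where $\ell_t=J'(z_t)g_t-\psi(J'(z_t))$. Put $\Psi_t=(n-t)J_{z^*}(z_t)$. The derivative of $J_{z^*}$ is $K$-Lipschitz on the whole line. So for $t<\tau$, Taylor's formula and the equality in (5) give
$$\Psi_{t+1}\le\Psi_t-\ell_t+\frac{K(g_t-z_t)^2}{2(n-t-1)}.$$
Let $X\ge0$ be the sum of the last terms over $t<\tau$. As $\Psi_0=\Gamma(n,y)$ and $\Psi_\tau\ge\eta_0(y-A_\tau)\ge-\eta_0B$, we get
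$$\ell\le\Gamma(n,y)+\eta_0B+X.$$
By (7), (8) and $z_0\ln n\le4$,
$$\mathbf E_QX\le\frac{KC_2}2\sum_{r=R+1}^n\frac{z_0+B/r}{r-1}\le C_3$$
for a constant $C_3$.

The event $\{z_\tau\le z^*,\ X\le4C_3\}$ therefore has $Q$-probability at least $1/2$. On this event $A_\tau\ge y-Rz^*$ and $\ell\le\Gamma(n,y)+O(1)$. Its probability under $\Pr$ is thus at least $e^{-\Gamma(n,y)-O(1)}$. □

## 5 Consequences and Examples

### 5.1 The Square-Loss Game

**PROOF of Corollary 2** Put $D=m^2/N\ge1$, $j=\lfloor\log_2N\rfloor$ and $k(n)=\lceil\Gamma(n,m)\rceil$. Let $\mathcal R$ be the set of values of $k(n)$ for $N\le n\le2N$. By (4), $k-2m\asymp D$ on $\mathcal R$. So from $m$ and any $k\in\mathcal R$ one can compute $j$ up to $O(1)$. Conversely, $m$ and $j$ confine $k$ to an interval of length $O(D)$. By Appendix A,
$$\sum_{k\in\mathcal R}\mu(k\mid m)=O\bigl(\mu(j\mid m)\bigr),\qquad\mu(j\mid m)=O\bigl(D\,\mu(k\mid m)\bigr)\quad(k\in\mathcal R). \tag{9}$$
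With Theorem 1 this gives $\operatorname{gap}_F=O(D)$ for $F=e^{-\Gamma}$.

Now let $F$ be arbitrary. The interval $[N,2N]$ contains $U=[l2^{j-1},(l+1)2^{j-1}]$ for some $l\in\{2,3,4\}$. On $U$ we have $-\partial\Gamma/\partial n\asymp m^2/N^2$, and this derivative is below $1$ for large $m$. So $k(n)$ takes $\Theta(D)$ different values on $U$. By (9), some $n_1\in U$ satisfies
$$\mu(k(n_1)\mid m)=O\bigl(\mu(j\mid m)/D\bigr).$$

From $m$, $j$ and $l$ we can compute an integer $n_2\in U$ at which $Fe^\Gamma$ is at most twice its minimum over the integers of $U$. Then $\mu(j\mid m)=O(\mu(k(n_2)\mid m))$, with a constant depending on $F$. By Theorem 1,
$$\frac{p(n_2,m)/F(n_2,m)}{p(n_1,m)/F(n_1,m)}\asymp\frac{\mu(k(n_2)\mid m)}{\mu(k(n_1)\mid m)}\cdot\frac{F(n_1,m)e^{\Gamma(n_1,m)}}{F(n_2,m)e^{\Gamma(n_2,m)}}.$$
The first factor on the right is at least a constant times $D$, and the second is at least $1/2$. □

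**PROOF of Proposition 3** Let $z=m/n$ be small and put $\eta=J'(z)=2+O(z)$. The prediction $\frac12+\delta$ has gain $g=\pm\delta-\delta^2$. For every real $\theta$,
$$\ln\mathbf Ee^{\theta g}\le\psi(\eta)+z(\theta-\eta)+\tfrac12(\theta-\eta)^2. \tag{10}$$
For $\theta>0$ this holds because $\psi'(\eta)=z$ and $\psi'$ is $\frac38$-Lipschitz, since $J''\ge\frac83$ on $(0,\frac14)$. For $\theta\le0$ it follows from $g\ge-\frac34$, $z\le\frac14$ and $\eta\ge2$.

By (1) it suffices to bound $V(n,m)$. We may assume that the strategy stops betting once its gain reaches $m$. Put
$$r_t=n-t+\frac1z,\qquad M_t=\exp\Bigl(\eta A_t-t\psi(\eta)-\frac{(A_t-tz)^2}{4r_t}\Bigr).$$
With $w=(A_t-tz)/r_t$ and $\theta=\eta-w/2$, direct expansion gives
$$\ln\frac{M_{t+1}}{M_t}=\theta g-\psi(\eta)+\frac{wz}2-\frac{w^2}4-\frac{(g-z+w)^2}{4r_{t+1}}.$$
Let $\Delta=\ln\mathbf E_te^{\theta g}-\psi(\eta)+wz/2-w^2/4$. By (10), $\Delta\le-w^2/8$. Fix a small constant $\epsilon>0$ and distinguish three cases.

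1. If $|w|\ge\epsilon z$, then $\Delta\le-\epsilon^2z^2/8$.
2. If $|w|<\epsilon z$ and $\delta^2<\epsilon z$, then $\ln\mathbf E_te^{\theta g}\le\delta^2\theta(\theta-2)/2=O(\epsilon z^2)$. By (4), $\psi(\eta)=zJ'(z)-J(z)\ge\frac43z^2$. So $\Delta\le-z^2$ if $\epsilon$ is small enough.
3. If $|w|<\epsilon z$ and $\delta^2\ge\epsilon z$, then $|g|\ge|\delta|/2\ge\sqrt{\epsilon z}/2$. For small $z$, both outcomes give $(g-z+w)^2\ge\epsilon z/16$.

Since $r_{t+1}\ge1/z$, in every case $\mathbf E_tM_{t+1}\le M_te^{-cz/r_{t+1}}$ for a constant $c>0$. As $\sum_{t<n}1/r_{t+1}\ge\ln(1+nz)\ge\ln m$, we get $\mathbf EM_n\le m^{-cz}$. On the event $A_n\ge m$ we have $0\le A_n-nz\le\frac14$, and hence $M_n\ge e^{\Gamma(n,m)-1}$. Markov's inequality proves the bound.

For the last claim, fix an integer $i\ge1$, put $n=\lceil(m\ln m)/i\rceil$ and let $m\to\infty$. These pairs eventually satisfy $n\ge\varepsilon(m)m\ln m$. For them $\mu(\lceil\Gamma(n,m)\rceil\mid m)\ge c'/i^2$, with $c'>0$ independent of $i$, whereas $m^{-cm/n}\to e^{-ci}$. For large $i$ this contradicts (3). □

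### 5.2 The Computability of the Base

**PROOF of Corollary 5** Put $k_m=\lceil\eta_0m\rceil$. By Theorem 4 we only need to study $\mathrm{KP}(k_m\mid m)$. It is bounded if $\eta_0$ is computable. Conversely, suppose it is bounded and take $m=2^j$. Then the first $j$ binary digits of the fractional part of $\eta_0$ have bounded complexity given $j$. By Meyer's theorem, $\eta_0$ is computable. This proves (i).

Since $k_m=O(m)$, we always have $\mathrm{KP}(k_m\mid m)\le\log_2m+O(1)$. If the binary expansion of $m$ is a 1 followed by the first $j$ digits of the fractional part of $\eta_0$, then $m$ determines $k_m$ up to $O(1)$. This proves (ii). □

The construction below hides a non-computable number in the curvature of the boundary. That a computable function can have a non-computable continuous derivative goes back to Myhill [Myh71].

**PROOF of Theorem 6** Write the given number as $e^{-\eta^*}$, and choose a computable non-increasing sequence of rationals $r_i\to\eta^*$. Let $\kappa$ be the even continuous function with $\kappa(0)=\eta^*$ and $\kappa(2^{-i})=r_i$, linear between consecutive points $2^{-i}$ and constant on $[1,\infty)$.

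Define $q$ by $q''=\kappa$ and $q(0)=q'(0)=0$. Both $q'$ and $q$ are computable, since ignoring $\kappa$ on $[-2^{-i},2^{-i}]$ changes $q'$ by at most $r_02^{-i}$. Let $d$ be the computable solution of $q'(d)=1$, and put $b=d-q(d)$. With $\delta=(2\gamma-1)d$, define
$$\lambda(0,\gamma)=b+q(\delta)+\delta,\qquad\lambda(1,\gamma)=b+q(\delta)-\delta.$$
These losses are bounded, non-negative and computable. The game is symmetric, non-trivial and $C^2$, and $B=b$. The choice $\kappa\equiv2$ would give the square loss.

Along the curve $(X,Y)=(e^{-\eta^*\lambda(1,\gamma)},e^{-\eta^*\lambda(0,\gamma)})$, the coordinate $X$ increases and $Y$ decreases. For $|\delta|<d$,
$$\frac{\mathrm d}{\mathrm d\delta}\ln\Bigl(-\frac{\mathrm dY}{\mathrm dX}\Bigr)=\frac{2q''}{1-(q')^2}-2\eta^*\ge0.$$
So the curve is concave and the game is $e^{-\eta^*}$-mixable.

Next, $\psi(\eta)=\max_{|\delta|\le d}\bigl(\ln\cosh(\eta\delta)-\eta q(\delta)\bigr)$. For $\eta=\eta^*$ the expression being maximised is negative at every $\delta\ne0$, because $q(\delta)\ge\eta^*\delta^2/2$. For $\eta>\eta^*$ it equals $\eta(\eta-\eta^*)\delta^2/2+o(\delta^2)$, which is positive for small $\delta\neq0$. Thus $\eta_0=\eta^*$, and the line is met only on the diagonal.

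Now take $\eta^*=1-\Omega$, where $\Omega$ is Chaitin's number. Let $\alpha_j$ consist of the first $j$ binary digits of $\eta^*$, so that $\mathrm{KP}(\alpha_j)\ge j-O(1)$. If $2^j\le m<2^{j+1}$, then $m$ and $\lceil\eta_0m\rceil$ leave only $O(1)$ candidates for $\alpha_j$. By Theorem 4,
$$p(m)=O\bigl(\beta_0^m\,\mu(\alpha_j\mid m)\bigr). \tag{11}$$

For (i), apply the coding theorem to
$$w(\alpha)=\sum_{j\ge1}j^{-2}2^{-j}\sum_{2^j\le m<2^{j+1}}\mu(\alpha\mid m).$$
It gives $w(\alpha_j)=O(2^{-j})$. So the average of $\mu(\alpha_j\mid m)$ over $2^j\le m<2^{j+1}$ is $O(j^22^{-j})$. By (11) and Markov's inequality, (i) fails for only a fraction $O(1/j)$ of these $m$.

For (ii), let $m_i$ be the least $m\ge1$ with $\rho(m)\ge i^3$, and let $j=\lfloor\log_2m_i\rfloor$. Then $m_i\to\infty$ and $\mathrm{KP}(m_i)\le2\log_2i+O(1)$. Hence $\mathrm{KP}(\alpha_j\mid m_i)\ge j-2\log_2i-O(1)$. By (11), $p(m_i)=O(i^2\beta_0^{m_i}/m_i)$, which proves (ii). □

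## Appendix A: Prefix Complexity

The prefix complexity $\mathrm{KP}(k\mid m)$ is the length of a shortest program that outputs $k$ on a universal prefix machine with condition $m$. We use the following standard facts; see [LV97].

* **Coding theorem.** The function $\mu$ is lower semicomputable and $\sum_k\mu(k\mid m)\le1$. If $w(k\mid m)\ge0$ is lower semicomputable and $\sum_kw(k\mid m)$ is bounded in $m$, then $w=O(\mu)$. In particular, the image of $\mu(\cdot\mid m)$ under a map computable from $m$ is $O(\mu(\cdot\mid m))$.
* **Elementary bounds.** Up to additive constants, computable maps do not increase complexity, $\mathrm{KP}(k\mid m)\le\mathrm{KP}(i\mid m)+\mathrm{KP}(k\mid i,m)$, and $\mathrm{KP}(k)\le2\log_2(k+1)$. A member of a list of $D$ integers computable from the condition has complexity at most $\log_2D+O(1)$. Hence changing $k$ by $O(1)$ changes $\mu(k\mid m)$ by a bounded factor, and rounding never has to be done exactly.
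* **Meyer's theorem** [Lov69]. If the prefix of length $j$ of an infinite sequence has bounded complexity given $j$, then the sequence is computable.
* **Chaitin's number** [Cha75]. There is a lower semicomputable $\Omega\in(0,1)$ whose first $j$ binary digits have prefix complexity at least $j-O(1)$.

## Appendix B: Smoothness of the Rate Function

**Lemma 13** *For a $C^4$ game there are $K,z^*>0$ such that $J$ has a $K$-Lipschitz derivative on $(-\infty,2z^*)$, and $J'(0)=\eta_0$.*

**PROOF.** By mixability, every bet is a limit of bets with finite coordinates. Write such a bet as $(-\delta-h,\delta-h)$. For $|u|\le1$, let $G(u)$ be the supremum of $u\delta-h$ over these bets. The function $G$ is even, bounded, convex and lower semicontinuous, and hence continuous. Put
$$I(u)=\tfrac{1+u}2\ln(1+u)+\tfrac{1-u}2\ln(1-u).$$
Since $\ln\cosh v=\max_{|u|\le1}(uv-I(u))$, we have
$$\psi(\eta)=\max_{0\le u\le1}\bigl(\eta G(u)-I(u)\bigr). \tag{12}$$

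The equality $\psi(\eta_0)=0$ gives $h\ge\eta_0^{-1}\ln\cosh(\eta_0\delta)$. Thus $G(0)=0$, and for small $u$ only bets near $(0,0)$ affect $G(u)$. There the boundary is the graph $h=q(\delta)$ of an even $C^4$ function with $q''(0)\ge\eta_0$. Near $0$, therefore, $G'$ is the inverse of $q'$. So $G$ is $C^4$ near $0$ with $G''(0)>0$. By convexity it increases strictly on $[0,1]$.

Define $J_0=I\circ G^{-1}$ on $[0,G(1)]$. By Whitney's theorem [Whi43], an even $C^4$ function of $u$ is a $C^2$ function of $u^2$. Applying this to $G$ and $I$ shows that $J_0$ is $C^2$ on some interval $[0,2z^*]$. Let $K>0$ be an upper bound for $J_0''$ there.

By (12), the restriction of $J$ to $[0,G(1)]$ is the largest convex minorant of $J_0$. At each $z\in(0,2z^*)$, either $J$ is affine near $z$ or $J(z)=J_0(z)$. In both cases
$$\limsup_{v\to0}\frac{J(z+v)+J(z-v)-2J(z)}{v^2}\le K.$$
By Schwarz's criterion, the continuous function $J(z)-Kz^2/2$ is concave on $[0,2z^*]$. Since $J$ is convex, it has a $K$-Lipschitz derivative on this interval.

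Let $\eta$ be its right derivative at $0$. From $J(z)\ge\eta_0z$ we get $\eta\ge\eta_0$. From $J_0(z)\ge J(z)\ge\eta z$ and (12) we get $\psi(\eta)=0$, so $\eta\le\eta_0$. As $J(z)=\eta_0z$ for $z\le0$, the lemma follows. □

For the square loss, $G(u)=u^2/4$. Then $J_0(z)=I(2\sqrt z)$ is the series in (4). It is convex, so it equals $J$.
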